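# On the Cost of Alternations in Learning Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision list with $D$ alternations and $r$ relevant variables out of $n$ can be learned in polynomial time with $O(r^D\log n)$ mistakes (Nevo and El-Yaniv, 2002). Without a time limit, $O(r\log n)$ mistakes suffice. We ask whether efficient learners must pay for $D$ in the exponent, and prove unconditionally that statistical query learners must. There is an absolute constant $c>0$ such that, for every sufficiently large constant $D$, an algorithm that makes polynomially many queries needs tolerance below $r^{-D^c}$. This holds for weak learning with arbitrary hypotheses, even if the degree of the polynomial depends on $D$, and already when $n$ is polynomial in $r$. Tolerance $r^{-O(D)}$ is known to suffice, so the optimal exponent is $D^{\Theta(1)}$.

## 1. Introduction

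Decision lists (Rivest, 1987) are a standard test case for learning in the presence of many irrelevant attributes. A list with $r$ nodes over $n$ attributes has a description of $O(r\log n)$ bits. Whether an efficient learner can manage with $\mathrm{poly}(r,\log n)$ examples is a long-standing question (Blum, 1992; Valiant, 1999).

Nevo and El-Yaniv (2002) approached this question through the number $D$ of *layers*, or alternations, of the list. Their Multi-Layered Winnow makes $O(r^D\log n)$ mistakes, so it is attribute efficient for each fixed $D$. They also showed that their algorithm can be forced to make $(r/D)^D$ mistakes. This leaves open whether the growing exponent belongs to the algorithm or to the problem. A better learner might need only $f(D)\,r^2\log n$ examples, perhaps in time $n^{f(D)}$.

We rule this out in the *statistical query* (SQ) model of Kearns (1998). In this model the number of queries stands for running time, and the inverse of their tolerance stands for the amount of data. Let $\beta(D)$ be the best exponent of $r$ in the inverse tolerance of a learner for $D$-layer lists that makes polynomially many queries. Our main result, Theorem 11, gives the first inequality in

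$$D^{c}\;\le\;\beta(D)\;\le\;O(D)$$

for an absolute constant $c>0$ and all large $D$. To our knowledge, it was not known that $\beta(D)$ is unbounded. In particular, polynomially many queries do not suffice for attribute efficient SQ learning of decision lists or sparse halfspaces, a question raised by Feldman (2014). The same construction shows that even one layer is hard to learn when a polynomially small fraction of the labels is wrong.

The result has two limits. It concerns SQ algorithms, and does not bound the mistakes of every polynomial time online learner. (Such a bound would need a complexity assumption.) Also, the constant $c$ given by our proof is very small.

Section 2 fixes definitions, and Section 3 reviews earlier work. Section 4 constructs the hard lists, and Section 5 proves the lower bound. Section 6 lists open problems. One combinatorial lemma is proved in Appendix A.

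## 2. Preliminaries

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Decision Lists

A *decision list* over $\{0,1\}^n$ is a sequence of *nodes* $\langle x_j,o\rangle$, where $x_j$ is an attribute and $o\in\{0,1\}$. Its value is the output $o$ of the first node whose attribute equals 1, or 0 if there is no such node. A *layer* is a maximal run of consecutive nodes with the same output. We write $\mathrm{DL}(n,r,D)$ for the lists with at most $r$ nodes and at most $D$ layers. Lower bounds for this class also apply when negated attributes or conjunctions are allowed as tests.

### 2.2 The Statistical Query Model

An SQ algorithm has indirect access to a distribution on labeled examples $(x,y)$. It submits a function $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$, and an oracle with *tolerance* $\tau$ returns some number within $\tau$ of $\mathbb E\,\psi(x,y)$. At the end the algorithm outputs a hypothesis $h$, whose *error* is $\Pr[h(x)\ne y]$.

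The algorithm may be adaptive and randomized. We restrict neither its computation nor the form of $h$. It *learns* a class if it achieves error at most $1/4$ with probability at least $2/3$, for every target in the class, every distribution on instances, and every valid oracle. It is *attribute efficient* if $1/\tau\le\mathrm{poly}(r,\log n)$.

### 2.3 Two Tools

Every real function on $\{\pm1\}^\Sigma$ has a Fourier expansion $f(\omega)=\sum_{A\subseteq\Sigma}\hat f(A)\prod_{e\in A}\omega_e$. Its *spectrum* is the family of sets $A$ with $\hat f(A)\neq0$. If $f$ is a probability density relative to the uniform distribution, then $|\hat f(A)|\le1$ for all $A$.

We also use a generalization of Hölder's inequality.

**Theorem 1 (Finner, 1992)** *Let $f_1,\dots,f_j$ be nonnegative functions of finitely many independent random variables. If each variable is an argument of at most $\Delta$ of the functions, then $\mathbb E\prod_i f_i\le\prod_i(\mathbb E f_i^{\Delta})^{1/\Delta}$.*

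## 3. Related Results

### 3.1 Upper Bounds

The Halving algorithm (Littlestone, 1988) learns $\mathrm{DL}(n,r,D)$ with $O(r\log n)$ mistakes in time $n^{O(r)}$. The online form of Rivest's algorithm is efficient, but its mistake bound is $O(Dn)$. Both extremes exist in the SQ model. Testing every list takes $n^{O(r)}$ queries of constant tolerance, while polynomially many queries suffice at tolerance $1/\mathrm{poly}(n)$ (Kearns, 1998).

For constant $D$, bounds of the form $r^{O(D)}\log n$ were obtained by Dhagat and Hellerstein (1994), Valiant (1999), and Nevo and El-Yaniv (2002). We know of no polynomial time algorithm with exponent $o(D)$. For unrestricted $D$, Klivans and Servedio (2006) achieve $2^{\tilde O(r^{1/3})}\log n$ mistakes in time $n^{\tilde O(r^{1/3})}$. Servedio, Tan and Thaler (2012) give further tradeoffs.

The exponent $O(D)$ carries over to SQ algorithms by a standard argument. Give the attributes of layer $i$ the weight $\pm2(r+1)^{D-i}$, and add the constant $-1$. This represents the list as a threshold function with integer weights of total magnitude at most $2(r+1)^D$. Under any distribution, therefore, some literal or constant predicts the label with advantage $r^{-O(D)}$. SQ boosting (Aslam and Decatur, 1998) then learns the list with $n\,r^{O(D)}$ queries of tolerance $r^{-O(D)}$.

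### 3.2 Lower Bounds

Beigel (1994), Servedio, Tan and Thaler (2012), and Thaler (2016) bound the weights of low degree polynomials that represent decision lists. Such results limit Winnow over a fixed expansion of the attributes. They do not limit adaptive SQ algorithms, which can outperform linear methods over every fixed expansion (Patel, 2026).

Servedio (2000) gave cryptographic evidence against attribute efficient learning of a class of lists whose tests have slowly growing width. Blanc et al. (2025) obtained tradeoffs between time and sample size from worst-case assumptions, for specially constructed classes. Neither result concerns $\mathrm{DL}(n,r,D)$.

### 3.3 Origins of the Technique

Several earlier ideas enter our proof.

- Dachman-Soled et al. (2015) showed that monotone functions can be close to functions with no low degree Fourier coefficients, and used this for SQ lower bounds. Lemma 3 is an analogue for a different notion of degree.
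- Bogdanov et al. (2016) studied secrets that are hidden from small sets of shares but can be recovered by a disjunction. Secret sharing with random linear codes is standard (Chen et al., 2007).
- Letting each layer repair the errors of the one below it is in the spirit of Thaler (2016).
- Masking a planted distribution by random tables, and bounding the moments of a query, follows the treatment of planted constraint satisfaction by Feldman, Perkins and Vempala (2018). We use Theorem 1 as Gavinsky et al. (2015) do.

The main new ingredients are Lemma 3 and the correlated table addresses of Section 4.3.

## 4. A Hard Family of Decision Lists

The construction has three steps. First we build a bit that has short certificates, although it is independent of what any small collection of certificates reads. Next we encode the label several times in such bits, and decode it by a list of rules with few layers. Finally we mask the encoding, in such a way that each rule becomes a short disjunction of attributes.

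### 4.1 Hidden Bits with Short Certificates

Let $\Sigma$ be a finite set of *sources*, each holding a sign. Let $\Lambda$ be a finite set of *views*. A view $\lambda$ consists of a subset of $\Sigma$ and a *test* $t_\lambda:\{\pm1\}^\Sigma\to\{0,1\}$ that depends only on this subset. Put

$$F(\omega)=\min_{\lambda\in\Lambda}t_\lambda(\omega).$$

Thus a single view can certify that $F(\omega)=0$.

**Definition 2** *A set of sources is **$k$-scattered** if it contains $k$ sources, no two of which lie in a common view. A function is **$k$-hidden** if every set in its spectrum is $k$-scattered. A **$k$-gadget** is a system of sources and views together with a $k$-hidden function $\sigma:\{\pm1\}^\Sigma\to\{\pm1\}$ such that, for uniform $\omega$,*

$$\Pr[\sigma(\omega)\ne2F(\omega)-1]\le 1/100 .$$

*The **size** of the gadget is $|\Sigma|+\log|\Lambda|$.*

A $k$-hidden function has mean zero, so $\sigma$ is balanced.

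**Example 1** *One source $\omega_1$, one view with test $(1+\omega_1)/2$, and $\sigma=\omega_1$ form a 1-gadget of size 1.*

**Lemma 3** *There is an absolute integer constant $a\ge1$ such that, for every power of two $k$, there is a $k$-gadget of size at most $k^a$.*

**Proof** See Appendix A. ■

### 4.2 A Layered Decoder

**Lemma 4** *There is an absolute constant $0<\delta<1$ such that, for all large $m$, there are nonempty sets $\mathcal C_0,\mathcal C_1\subseteq\{\pm1\}^m$ with the following properties for both values of $y$.*

1. *Any set of at most $\delta m$ coordinates of a uniform element of $\mathcal C_y$ is uniformly distributed.*
2. *If $v\in\mathcal C_y$ and $v'\in\mathcal C_{1-y}$, then more than $m/5$ coordinates have $v_i=1$ and $v'_i=-1$.*

**Proof** Identify $\{\pm1\}$ with $\mathbb F_2$, and let $m'=\lfloor m/2000\rfloor$. Choose a uniform $m\times m'$ matrix, and let $\mathcal C_0,\mathcal C_1$ be independent uniform translates of its column space.

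A fixed nonempty set of rows sums to zero with probability $2^{-m'}$. Take $\delta<1/2$ with binary entropy below $1/4000$. By a union bound, with probability $1-o(1)$ every set of at most $\delta m$ rows is linearly independent. This gives Property 1.

For two fixed coefficient vectors, the corresponding words $v$ and $v'$ are independent and uniform. By Hoeffding's inequality they violate Property 2 with probability at most $e^{-m/200}$. There are at most $2\cdot2^{m/1000}$ ordered pairs, so Property 2 also holds with probability $1-o(1)$. ■

Fix a power of two $k\ge8/\delta$, put $s=k^a$, and fix a $k$-gadget of size at most $s$. Let $L,g,N$ be positive integers, and set

$$m=kgN,\qquad Z=2^{skg}.$$

Throughout, $N$ is assumed sufficiently large in terms of $k$, $L$ and $g$.

Take $Lm$ copies of the gadget on disjoint sources, indexed by $(\ell,b,\rho,j)\in[L]\times[k]\times[N]\times[g]$. We use three ways of collecting them.

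- The $m$ copies with a given $\ell$ form *level* $\ell$. We also number them by $i\in[m]$.
- The $gN$ copies with a given $(\ell,b)$ form a *block*.
- The $Lkg$ copies with a given $\rho$ form a *group*. A group has $g$ copies in each block.

The sources encode a uniform label $y\in\{0,1\}$ as follows. Independently for each level, choose a uniform word $v\in\mathcal C_y$. Then draw the sources of the copies independently, with copy $i$ uniform subject to $\sigma=v_i$. Let $\mu_y$ be the resulting density on the sources of one level.

Call a set of sources in one level *spread* if it meets more than $\delta m$ copies in $k$-scattered sets.

**Lemma 5** *Every nonempty set in the spectrum of $\mu_y$ is spread.*

**Proof** Write $\sigma_i$ for the function $\sigma$ of copy $i$. Since $\sigma$ is balanced,

$$\mu_y=\mathbb E_{v\in\mathcal C_y}\prod_{i=1}^m(1+v_i\sigma_i)=\sum_{I\subseteq[m]}\Big(\mathbb E_v\prod_{i\in I}v_i\Big)\prod_{i\in I}\sigma_i .$$

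The terms with $0<|I|\le\delta m$ vanish by Lemma 4. Each set in the spectrum of $\prod_{i\in I}\sigma_i$ meets every copy in $I$ in a $k$-scattered set. ■

A copy *errs* if its sources satisfy $\sigma\ne2F-1$. A block is *faulty* if more than a tenth of its copies err. A level is faulty if one of its blocks is. Whether a block is faulty depends only on the sources of that block.

**Definition 6** *A **rule** consists of a level $\ell$, indices $b_1,\dots,b_{\ell-1}\in[k]$, views $\lambda_1,\dots,\lambda_m\in\Lambda$, and an output $o\in\{0,1\}$. It is **satisfied** if both of the following hold.*

1. *The blocks $(1,b_1),\dots,(\ell-1,b_{\ell-1})$ are all faulty.*
2. *For some $v'\in\mathcal C_o$, at most $m/10$ indices $i$ have both $v'_i=-1$ and $t_{\lambda_i}=1$, where $t_{\lambda_i}$ is evaluated on copy $i$ of level $\ell$.*

List all rules in order of decreasing level. Within a level, put the rules with output 0 first. The *decoder* returns the output of the first satisfied rule, or 0 if there is none. This list has $2L$ layers.

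**Lemma 7** *If $\ell$ is the smallest level that is not faulty, then no rule of a larger level is satisfied, some rule of level $\ell$ is satisfied, and all satisfied rules of level $\ell$ have output $y$. Such a level exists with probability at least $1-2^{-LgN/100}$.*

**Proof** A rule of a larger level requires a faulty block in level $\ell$, so it is not satisfied.

Let $v\in\mathcal C_y$ be the word of level $\ell$, and let $F_i$ be the value of $F$ on its $i$-th copy. At most $m/10$ of these copies err. Choose a faulty block in each smaller level, and views with $t_{\lambda_i}=F_i$. With output $y$ this rule is satisfied, as witnessed by $v'=v$.

Suppose that a rule of level $\ell$ with output $1-y$ is satisfied, with witness $v'$. Consider an index with $v_i=1$ and $v'_i=-1$. If $F_i=0$, then copy $i$ errs. If $F_i=1$, then $t_{\lambda_i}=1$, so $i$ is counted in the second condition of Definition 6. Hence there are at most $m/5$ such indices, contradicting Lemma 4.

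Finally, condition on $y$ and on the words of all levels. The copies err independently, each with probability at most $1/50$. By Hoeffding's inequality a block is faulty with probability at most $e^{-2(0.08)^2gN}\le2^{-gN/60}$. The levels are therefore faulty independently, each with probability at most $k2^{-gN/60}\le2^{-gN/100}$. ■

### 4.3 From Rules to Attributes

The *window* of a rule in group $\rho$ is the tuple consisting of its level $\ell$, its indices $b_1,\dots,b_{\ell-1}$, and the $kg$ views that it assigns to copies in group $\rho$. The window *covers* the following sources of that group:

- all sources in the blocks $(1,b_1),\dots,(\ell-1,b_{\ell-1})$;
- the sources in the chosen views at level $\ell$.

Whether a rule is satisfied depends only on the sources covered by its $N$ windows. The set $\mathcal W$ of possible windows is the same for every group, and does not depend on $N$. For a source $e$, let $\mathcal W_e\subseteq\mathcal W$ be the set of windows that cover it.

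Let $M$ be one more positive integer, and put

$$C=Z^4,\qquad S=M\,C^{|\mathcal W|}.$$

Each source $e$ has a secret *table* of $S$ signs,

$$T_e:[C]^{\mathcal W_e}\times[S/C^{|\mathcal W_e|}]\to\{\pm1\}.$$

We write $T$ for the collection of all tables. Given $T$, generate a labeled *record* as follows.

1. Draw $y$ and the sources $\omega$ as in Section 4.2.
2. Draw independent uniform values $z_{\rho,w}\in[C]$ for each group $\rho$ and window $w$, and $u_e\in[S/C^{|\mathcal W_e|}]$ for each source $e$.
3. For a source $e$ in group $\rho$, define its *address* $\pi_e=((z_{\rho,w})_{w\in\mathcal W_e},u_e)$ and its masked value $\tilde\omega_e=\omega_eT_e(\pi_e)$.
4. Output the record $\xi=(z,u,\tilde\omega)$ and the label $y$.

Call this distribution $P_T$. The addresses of all sources covered by one window share a coordinate. Once that coordinate is fixed, only a $1/C$ fraction of each of their tables is needed to unmask them. We write this fraction into the name of an attribute.

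Formally, an *attribute* is specified by three items:

- a rule, with windows $w_1,\dots,w_N$;
- a *cell* $(\kappa_1,\dots,\kappa_N)\in[C]^N$;
- for each $\rho$ and each source $e$ of group $\rho$ covered by $w_\rho$, a guess for the $S/C$ entries of $T_e$ whose $w_\rho$-coordinate is $\kappa_\rho$.

The attribute equals 1 on a record exactly when $z_{\rho,w_\rho}=\kappa_\rho$ for all $\rho$, and the rule is satisfied after the covered sources are unmasked with the guessed entries. Let $x(\xi)\in\{0,1\}^{n_0}$ be the vector of all attributes. All guesses are included, so the map $\xi\mapsto x(\xi)$ does not depend on $T$.

The target $f_T$ is obtained from the decoder by replacing each rule with its $C^N$ attributes whose guesses agree with $T$.

**Lemma 8** *The list $f_T$ has at most $2L$ layers and at most $Z^{6N}$ nodes, and $f_T(x(\xi))$ equals the output of the decoder. Moreover,*

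$$\log n_0\le(L+6)\,N\,(\log Z)\,S/C .$$

**Proof** For each rule exactly one cell matches the record. The correctly guessed attribute of that cell equals 1 if and only if the rule is satisfied. So $f_T$ computes the decoder and has the same layers.

There are at most $2Lk^L|\Lambda|^m\le2Lk^LZ^N\le Z^{2N}$ rules, and each has $Z^{4N}$ cells. The total number of sources is $Lm|\Sigma|\le LN\log Z$. An attribute guesses at most $S/C$ signs for each source. Hence $\log n_0\le6N\log Z+LN(\log Z)S/C$, and $S/C\ge1$. ■

## 5. A Tolerance Lower Bound

We now choose all table entries independently and uniformly. We show that a fixed query is extremely unlikely to distinguish $P_T$ from the distribution $P_0$ in which $z,u,\tilde\omega,y$ are independent and uniform.

Put $d=S/Z^2$, which is an even integer, and write $\|X\|_d=(\mathbb E_T|X|^d)^{1/d}$.

### 5.1 Analysis of a Single Query

**Lemma 9** *Let $A$ be a spread set of sources in level $\ell$, and let $\varphi(z,u)\in[-1,1]$ be a fixed function. Then*

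$$X(T)=\mathbb E_{z,u}\Big[\varphi(z,u)\prod_{e\in A}T_e(\pi_e)\Big]\quad\text{satisfies}\quad\|X\|_d\le(2/Z)^{\delta kN}.$$

**Proof** In each copy that $A$ meets in a $k$-scattered set, select $k$ sources of $A$, no two in a common view. Let $A'$ be the set of selected sources, and let $\Delta=kg$. Then $|A'|\ge\delta mk$, so

$$|A'|/\Delta\ge\delta kN.$$

A window covers at most $\Delta$ sources of $A'$ in any one group. There are three cases.

- If its level is smaller than $\ell$, it covers none.
- If its level is $\ell$, it covers at most one in each of $kg$ copies.
- If its level is larger than $\ell$, it covers at most $k$ in each of the $g$ copies of one block.

Thus each of the independent variables $z_{\rho,w}$ and $u_e$ occurs in at most $\Delta$ addresses of sources in $A'$.

Expand $X^d$ using $d$ independent draws of $(z,u)$, and average over $T$. A tuple of draws contributes zero unless, for every $e\in A$, each address of $e$ is drawn an even number of times. Otherwise it contributes at most 1.

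Let $V_i$ count the sources in $A'$ whose address in draw $i$ has already appeared for that source in an earlier draw. In a contributing tuple each source has at most $d/2$ distinct addresses. Therefore

$$\mathbb E_TX^d\le\Pr\Big[\sum_{i=1}^dV_i\ge d|A'|/2\Big].$$

Condition on the first $i-1$ draws, and let $I_e$ indicate that the address of $e$ repeats in draw $i$. That address is uniform on $S$ values, so $\Pr[I_e=1]\le d/S=Z^{-2}$, and $\mathbb E Z^{2I_e}\le2$. Theorem 1, applied to the functions $Z^{2I_e/\Delta}$ for $e\in A'$, gives

$$\mathbb E\big[Z^{2V_i/\Delta}\mid\text{earlier draws}\big]\le2^{|A'|/\Delta}.$$

Iterating over $i$ and applying Markov's inequality, we obtain

$$\mathbb E_TX^d\le Z^{-d|A'|/\Delta}\,2^{d|A'|/\Delta}\le(2/Z)^{d\delta kN}.\qquad■$$

**Lemma 10** *For every fixed function $\psi(\xi,y)\in[-1,1]$,*

$$\Pr_T\Big[\,|\mathbb E_{P_T}\psi-\mathbb E_{P_0}\psi|>L\,Z^{-\delta kN/4}\Big]\le L\,2^{-Nd}.$$

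**Proof** Let $P^{(\ell)}$ be defined like $P_T$, except that the sources in levels larger than $\ell$ are independent and uniform. Then $P^{(0)}=P_0$ and $P^{(L)}=P_T$. Put

$$X_\ell=\mathbb E_{P^{(\ell)}}\psi-\mathbb E_{P^{(\ell-1)}}\psi.$$

Fix $\ell$, and fix all tables outside level $\ell$. Given $(y,z,u)$, the masked values of different levels are independent. Those outside level $\ell$ have the same law under $P^{(\ell)}$ and $P^{(\ell-1)}$. Averaging $\psi$ over them gives a function $\bar\psi\in[-1,1]$ of $y,z,u$ and the masked values of level $\ell$. This function does not depend on the tables of level $\ell$. With all its arguments uniform,

$$X_\ell=\mathbb E\Big[\bar\psi\cdot\Big(\mu_y\big((\tilde\omega_eT_e(\pi_e))_e\big)-1\Big)\Big]=\sum_{A\ne\emptyset}\mathbb E_{z,u}\Big[\varphi_A(z,u)\prod_{e\in A}T_e(\pi_e)\Big],$$

where

$$\varphi_A(z,u)=\mathbb E_{y,\tilde\omega}\Big[\bar\psi\,\hat\mu_y(A)\prod_{e\in A}\tilde\omega_e\Big]\in[-1,1].$$

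There are at most $2^{m|\Sigma|}\le Z^N$ sets $A$, and by Lemma 5 only spread sets contribute. Lemma 9 and the triangle inequality give $\|X_\ell\|_d\le Z^N(2/Z)^{\delta kN}$. By Markov's inequality, except with probability $2^{-Nd}$,

$$|X_\ell|\le(2Z)^N(2/Z)^{\delta kN}\le Z^{2N-\delta kN/2}\le Z^{-\delta kN/4}.$$

Here we used $Z\ge4$ and $\delta k\ge8$. A union bound over $\ell$ finishes the proof. ■

### 5.2 The Main Theorem

**Theorem 11** *There are absolute constants $c>0$ and $D_0$ with the following property. For every $D\ge D_0$ and $K\ge1$ there is a $B$ such that the following holds for all $r\ge B$ and all $n\ge r^B$.*

*Let $\mathcal A$ be any SQ algorithm that makes at most $n^K$ queries of tolerance $\tau\ge r^{-D^c}$. Then there are a target in $\mathrm{DL}(n,r,D)$, a distribution on instances, and a valid oracle for which, with probability at least $1-1/n$, the hypothesis of $\mathcal A$ has error at least $\frac12-r^{-D^c}$.*

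**Proof** Let $c=1/(a+3)$. We choose the parameters in the order $k,L,g,N,M$.

Let $k$ be the largest power of two with $50k^{a+2}\le D$, and let $L=25sk^2$. Then $2L\le D$. Since $k\ge\frac12(D/50)^{1/(a+2)}$, a large enough $D_0$ ensures that $\delta k\ge8$ and $\delta k/30\ge D^c$.

Choose $g$ so large that $Z=2^{skg}$ satisfies

$$Z^2\ge2(K+2)(L+6)\log Z.$$

Now $Z$, $C$ and $\mathcal W$ depend only on $D$ and $K$. We take $B$ sufficiently large in terms of these quantities.

Let $N=\lfloor\log r/(6\log Z)\rfloor$. For large $B$, this $N$ is as large as Section 4 requires, and $Z^{6N}\le r\le Z^{7N}$.

Let $\nu=(L+6)N(\log Z)C^{|\mathcal W|-1}$. For large $B$ we have $\nu\le B\log r\le\log n$. Put $M=\lfloor\log n/\nu\rfloor\ge1$. Lemma 8 gives

$$\log n_0\le M\nu\le\log n\le2M\nu.$$

After padding $x(\xi)$ with zeros, every $f_T$ therefore belongs to $\mathrm{DL}(n,r,D)$. Also,

$$Nd=Z^2\,\frac{NS}{C}=\frac{Z^2M\nu}{(L+6)\log Z}\ge(K+2)\log n .$$

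Let $Q_T$ be the law of $(x(\xi),f_T(x(\xi)))$ under $P_T$, and let $Q_0$ be the law of $(x(\xi),y)$ under $P_0$. By Lemmas 7 and 8, for every $T$,

$$\Pr_{P_T}[f_T(x(\xi))\ne y]\le2^{-LgN/100}=Z^{-kN/4}.$$

Combine this with Lemma 10. For each fixed query $\psi$, except with probability $Ln^{-K-2}$ over $T$,

$$|\mathbb E_{Q_T}\psi-\mathbb E_{Q_0}\psi|\le(L+2)Z^{-\delta kN/4}\le(L+2)\,r^{-\delta k/28}\le r^{-\delta k/30}\le r^{-D^c}.\tag{1}$$

Fix the random choices of $\mathcal A$, and run it with each query answered by its expectation under $Q_0$. The queries of this run and its hypothesis $h$ do not depend on $T$. Add the query $\mathbf 1[h(x)\neq y]$, whose expectation under $Q_0$ is $1/2$. All these queries satisfy (1), except with probability

$$(n^K+1)Ln^{-K-2}\le1/n$$

over $T$. By averaging, there is a single $T$ for which they all satisfy (1) with probability at least $1-1/n$ over the random choices of $\mathcal A$.

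Use the target $f_T$ and the distribution $Q_T$. Let the oracle return the expectation under $Q_0$ whenever this is a valid answer, and the true expectation otherwise. With probability at least $1-1/n$, the algorithm follows the run above, and by (1) its hypothesis has error at least $\frac12-r^{-D^c}$. ■

We now define $\beta(D)$ precisely. It is the infimum of the numbers $\beta$ for which, for some $K$ depending on $D$ and $\beta$, the class $\mathrm{DL}(n,r,D)$ can be learned for all $2\le r\le n$ with $n^K$ queries of tolerance $1/(Kr^\beta\log^Kn)$.

**Corollary 12** *For all $D\ge D_0$ we have $D^c\le\beta(D)\le O(D)$. In particular, no attribute efficient SQ algorithm with polynomially many queries learns decision lists, or halfspaces with $r$ relevant variables.*

**Proof** The upper bound was explained in Section 3.1. For the lower bound, fix $\beta<D^c$ and $K$, and take $n=\lceil r^B\rceil$. For large $r$ we have $Kr^\beta\log^Kn\le r^{D^c}$, so Theorem 11 applies. An attribute efficient learner for either class would bound $\beta(D)$ independently of $D$, since every list with $r$ nodes is a halfspace in at most $r$ variables. ■

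### 5.3 One Layer with a Little Noise

Nevo and El-Yaniv trace the factor $r^D$ in their bound to examples that belong to an upper layer but set many relevant variables of a lower one. To the lower layer, these examples are label noise. The next theorem shows that very little such noise already makes a single layer expensive.

**Theorem 13** *For every sufficiently small $\alpha>0$ and every $K\ge1$ there is a $B$ such that the following holds for all $r\ge B$ and $n\ge r^B$. Put $\tau=r^{-(1/\alpha)^c}$. For every SQ algorithm making at most $n^K$ queries of tolerance $\tau$, there are a distribution on labeled examples and a valid oracle such that:*

- *some disjunction of at most $r$ attributes has error at most $r^{-\alpha}$;*
- *with probability at least $1-1/n$, the algorithm's hypothesis has error at least $\frac12-\tau$.*

**Proof** Take $L=1$, and let $k$ be the largest power of two with $700k^{a+1}\le1/\alpha$. For small $\alpha$ we have $\delta k\ge8$ and $\delta k/30\ge(1/\alpha)^c$. Choose $g,N,M$ as in Theorem 11, and use the law of $(x(\xi),y)$ under $P_T$.

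By Lemma 7, the disjunction of the attributes of $f_T$ with output 1 has error at most

$$2^{-gN/100}=Z^{-N/(100sk)}\le r^{-1/(700sk)}\le r^{-\alpha}.$$

By Lemma 10, except with probability $n^{-K-2}$ over $T$, the expectation of a fixed query is within $r^{-\delta k/28}\le\tau$ of its expectation under $Q_0$. The last two paragraphs of the proof of Theorem 11 now apply, with this bound in place of (1). ■

## 6. Concluding Remarks and Open Problems

The number of layers must appear in the exponent of $r$ for every SQ learner that makes polynomially many queries. In this model, the growth of the exponent seen in Multi-Layered Winnow is necessary up to a polynomial in $D$. Several questions remain.

- *Is $\beta(D)$ linear in $D$?* Our argument uses about $k^2s$ layers to reach an exponent of order $k$, where $s$ is the size of a $k$-gadget. Smaller gadgets would improve $c$, but passing $\sqrt D$ needs a further idea.
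- *Does the bound hold for all polynomial time learners under a standard assumption?* The distributions $P_T$ are planted constraint satisfaction problems with correlated addresses. We do not know a reduction from the usual versions with independent addresses.
- *What is the best exponent for two layers?* Theorem 11 says nothing about small $D$.
- *What happens when each instance has few active attributes?* Our construction allows instances to set very many irrelevant attributes. It gives no bound in the infinite attribute model of Blum (1992).

## Appendix A.

Here we prove Lemma 3. By Example 1, it suffices to turn a $k$-gadget into a $2k$-gadget while multiplying its size by at most an absolute constant.

The step has two parts. A conjunction of copies doubles the scattering, but is rarely true. A random walk over many such conjunctions then restores balance and accuracy.

Fix a $k$-gadget. Let $W=10^4$, $J=W^4$, $p=\Pr[F=1]$ and $\theta=\mathbb E[\sigma\mid F=1]$. All probabilities in this appendix refer to uniform sources. Since $\sigma$ is balanced and agrees with $2F-1$ with probability at least $0.99$, we have $0.49\le p\le0.51$ and $0.95\le\theta\le1$.

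A *row* consists of $2J$ copies of the gadget on disjoint sources, arranged in $J$ pairs. Write $F_j,\sigma_j$ for the functions of copy $j$, and define

$$\Phi=\prod_{j=1}^{2J}F_j,\qquad G=\frac1{J\theta^2}\sum_{j=1}^J\sigma_{2j-1}\sigma_{2j}\prod_{j'\notin\{2j-1,2j\}}F_{j'},\qquad q=\mathbb E\Phi=p^{2J}.$$

**Lemma 14** *We have $|G|\le2$, $\mathbb EG=0$ and $\mathrm{Var}(G-\Phi)\le24q/J$.*

**Proof** The first two claims follow from $\theta^2\ge1/2$ and $\mathbb E\sigma=0$. For the third we bound $\mathbb E(G-\Phi)^2$.

Conditioned on $\Phi=1$, the value $G$ is an average of $J$ independent variables of mean 1 and magnitude at most 2. This event contributes at most $4q/J$.

If $\Phi=0$, then $G=0$ unless all copies with $F_j=0$ lie in one pair. The latter event has probability at most $Jp^{2J-2}\le5Jq$. On it only one summand is nonzero, so $|G|\le2/J$. This contributes at most $20q/J$. ■

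Take $R=\lceil W^3/q\rceil$ rows on disjoint sources, with functions $\Phi_i$ and $G_i$. Consider the two walks

$$U_i=\sum_{i'\le i}(\Phi_{i'}-q),\qquad Y_i=\sum_{i'\le i}G_{i'}.$$

Let $i_1$ be the first $i$ with $|U_i|\ge W$, or $R$ if there is none. Let $i_2$ be the first $i\le i_1$ with $|Y_i-U_i|>1$, or $i_1$ if there is none. Both are stopping times. Define

$$F'=\mathbf 1[U_{i_1}\ge W],\qquad H=\frac{Y_{i_2}}{W+3}.$$

**Lemma 15** *We have $|H|\le1$ and $\mathbb E[(2F'-1)H]\ge1-116/W$.*

**Proof** Before time $i_2$ we have $|U_i|<W$ and $|Y_i-U_i|\le1$. The last increment of $Y$ has magnitude at most 2. Thus $|Y_{i_2}|\le W+3$.

By optional stopping, $q(1-q)\mathbb E\,i_1=\mathbb EU_{i_1}^2\le(W+1)^2$. So the probability that $|U_i|$ never reaches $W$ is at most $\mathbb E\,i_1/R\le8/W$.

The walk $Y_i-U_i$ has independent increments of mean zero. By Lemma 14 and Kolmogorov's inequality,

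$$\Pr\Big[\max_{i\le R}|Y_i-U_i|>1\Big]\le24qR/J\le48/W.$$

Outside these two events, $i_2=i_1$ and $(2F'-1)H\ge(W-1)/(W+3)\ge1-4/W$. On them, $(2F'-1)H\ge-1$. The expectation is therefore at least $1-4/W-2\cdot56/W$. ■

**Proof (of Lemma 3)** We specify the views and the hidden function of the new gadget, and then bound its size.

*Views.* Write $F'=\Psi(\Phi_1,\dots,\Phi_R)$. The function $\Psi$ says that the walk $U$ reaches $W$ within $R$ steps and before it reaches $-W$, so it is nondecreasing. A new view chooses, in each row, one copy and one view of that copy. Its test is $\Psi$ applied to the $R$ chosen test values. The smallest test value available in row $i$ is $\Phi_i$. Hence the minimum of the new tests is $F'$.

*The function $H$ is $2k$-hidden.* We have $Y_{i_2}=\sum_iG_i\mathbf 1[i_2\ge i]$, and the indicator depends only on the rows before $i$. So $H$ is a sum of terms, each of which is $\sigma_{2j-1}\sigma_{2j}$, for two copies in one row, times a function of the other copies. Every set in the spectrum of such a term meets both copies in $k$-scattered sets. No new view meets two copies of the same row. Such a set is therefore $2k$-scattered.

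*Rounding $H$ to a sign.* Let $\chi=J\theta^2(W+3)$. By the definition of $G$, the function $\chi H$ is integer valued. Let $Q$ be the least power of two with $Q\ge WJ(W+3)$, and put $\gamma=\lfloor Q/\chi\rfloor\chi/Q$. Then $1-1/W\le\gamma\le1$, and $Q\gamma H$ is an integer in $[-Q,Q]$.

Generate a uniform $\zeta\in[2Q]$ from $\log(2Q)$ signs. Let each of these signs be the product of its own $2k$ fresh sources, which belong to no view. Define $\sigma'=1$ if $\zeta\le Q+Q\gamma H$, and $\sigma'=-1$ otherwise.

The average of $\sigma'$ over the fresh sources is exactly $\gamma H$. So a set in the spectrum of $\sigma'$ that has no fresh source is in the spectrum of $H$. Any other set in its spectrum contains all $2k$ sources of one of the products, and is $2k$-scattered for that reason. Thus $\sigma'$ is $2k$-hidden. By Lemma 15,

$$\Pr[\sigma'\ne2F'-1]=\frac{1-\gamma\,\mathbb E[(2F'-1)H]}2\le\frac{117}{2W}<\frac1{100}.$$

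*Size.* The new gadget has $2JR|\Sigma|+2k\log(2Q)$ sources and $(2J|\Lambda|)^R$ views. We have $k\le|\Sigma|$, since the spectrum of $\sigma$ is nonempty. The numbers $J$, $Q$ and $R\le W^3(0.49)^{-2J}+1$ are bounded by absolute constants. Hence the size grows by a factor of at most $2^a$, for an absolute integer $a\ge1$. Applying this step $\log k$ times to Example 1 gives a $k$-gadget of size at most $k^a$. ■
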